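# On Posterior Limits and Coverage of Sparse Bayesian Factor Models in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse factor models are often fitted to data in which each factor loads on far more variables than there are observations. We find the limit of the posterior distribution of the loading matrix in this regime, with the sparsity pattern and the idiosyncratic variances unknown. The limit depends on whether the support of one column is nested in the support of another. With normal factors, the posterior converges to an explicit Gram–Schmidt transform of the truth. It follows that the sparse Ghosh–Dunson model, whose analysis was left open by Ma and Liu, is consistent if and only if nested columns are asymptotically orthogonal. Without nesting, it also satisfies a Bernstein–von Mises theorem. The $\sqrt n$-orthonormal factor model is consistent in both cases, but its credible intervals can undercover. Finally, we construct a model that recovers the sparsity pattern exactly and gives efficient credible intervals with nominal coverage, whether or not the supports are nested.

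## 1 Introduction

A factor model explains the dependence among many measurements through a few latent variables, and a sparse loading matrix tells which measurements belong to which factor. We consider $G$-dimensional observations

$$y_i=B\omega_i+\epsilon_i,\qquad \omega_i\sim\mathcal N_K(0,I),\quad \epsilon_i\sim\mathcal N_G(0,\Sigma),\qquad i=1,\dots,n,\tag{1}$$

with $\Sigma$ diagonal. Write $Y=(y_1,\dots,y_n)$ and $\Omega=(\omega_1,\dots,\omega_n)$. The feature allocation matrix $\Gamma$ marks the nonzero entries of $B$, and $s$ denotes the number of nonzero rows of the true loading matrix. In gene expression studies, $s$ may be in the thousands while $n$ is a few dozen.

Ma and Liu (2020) found that, in this "Large $s$, Small $n$" regime, the spike-and-slab prior of Ročková and George (2016) produces greatly inflated loadings. They studied two remedies. The first forces $\Omega\Omega^T=nI$, and for it they established consistency conditionally on the true $\Gamma$ and $\Sigma$. The second, adapted from Ghosh and Dunson (2009), gives each column of $B$ its own scale parameter. The two gave similar answers in their experiments. They left open the consistency of the Ghosh–Dunson model and of its sparse modification, and they asked for dependent priors with a theoretical justification.

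Other work does not settle these questions. The contraction rates of Pati et al. (2014), Xie et al. (2018) and Ohn, Lin and Kim (2023) give a vanishing relative error only when $s$ is small compared with $n$. Chattopadhyay, Zhang and Dunson (2024) and Mauri and Dunson (2026) obtain coverage for covariance entries by replacing the factors with spectral estimates and inflating the resulting variances. Kim and Lee (2026) bound the posterior error of eigenvalues and eigenvectors when $G\gg n$. Cui and Xu (2026) study marginal maximum likelihood estimates of loadings, up to a rotation. To our knowledge, no limit law is available for the exact posterior of sparse loadings with an unknown pattern when $s\gg n$.

We analyze the three models above and a new one, with $\Gamma$ and $\Sigma$ unknown. Under the assumptions of Section 2.2, the results are as follows.

| Model | No nested column supports | Some nested column supports |
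|---|---|---|
| Normal factors, fixed slab | magnitudes set by the prior | directions also wrong, unless nested columns are orthogonal |
| Sparse Ghosh–Dunson | consistent, efficient, nominal coverage | inconsistent, unless nested columns are orthogonal |
| $\sqrt n$-orthonormal factors | consistent, can undercover | consistent, can undercover |
| Equivariant model (new) | exact selection, efficient, nominal coverage | exact selection, efficient, nominal coverage |

Nested supports are common. They occur whenever a general factor is combined with group factors, and in the generalized lower triangular structure assumed by Ma and Liu.

The proofs exchange the roles of rows and columns. The rows of $Y$ form a large sample, $\Omega$ is a parameter, and the loading prior acts as a misspecified likelihood in the sense of Berk (1966). The posterior first selects a sparsest basis of the factor space, as in dictionary learning (Spielman, Wang and Wright, 2012). Among the sparsest bases it then selects the one that best fits the slab. Normality of the factors is too weak to influence either choice.

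Section 2 describes the models and assumptions. Section 3 illustrates the effect of nesting. Section 4 gives the posterior limits under normal factors, and Section 5 gives the coverage results. Section 6 discusses their scope. All proofs are in the Appendix.

## 2 Bayesian sparse factor models

### 2.1 Prior settings

Let $b_j=(\beta_{j1},\dots,\beta_{jK})^T$ be row $j$ of $B$, and call $\{k:\gamma_{jk}=1\}$ its *pattern*. Given $\theta\in[0,1]^K$ and a $K\times K$ precision matrix $\Psi$, the rows are independent, and

$$\gamma_{jk}\overset{ind}{\sim}\mathrm{Bernoulli}(\theta_k),\qquad b_{j,S}\mid\text{pattern }S\ \sim\ \mathcal N\big(0,(\Psi_{SS})^{-1}\big),\qquad b_{j,S^c}=0.\tag{2}$$

The variances $\sigma_j^2$ are i.i.d. Inverse-Gamma$(\eta/2,\kappa/2)$, and $B,\Omega,\Sigma$ are independent a priori. We consider four models.

- **(N)** The factors are normal and $\Psi=\tau^{-2}I$ is fixed.
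- **(GD)** The factors are normal and $\Psi=\mathrm{diag}(r_k^{-2})$. The $r_k$ are i.i.d. with a bounded, continuous, positive density $p$ on $(0,\infty)$.
- **(O)** The matrix $\Omega/\sqrt n$ is uniform on the Stiefel manifold and $\Psi=\tau^{-2}I$.
- **(E)** The factors are normal, conditioned on $\|\Omega\Omega^T/n-I\|\le n^{-1/4}$. The matrix $\Psi$ is Wishart$_K(\nu,I)$ with $\nu\ge K$, and $\theta_k=G^{-3}$.

In the first three models, $\theta_k$ is the product of the first $k$ terms of an i.i.d. Beta$(\alpha,1)$ sequence, where $\alpha\ge1/G$ is bounded. Model (GD) with half-normal $r_k$ is the modified Ghosh–Dunson model of Ma and Liu with a point-mass spike. We call (E) the *equivariant model*.

### 2.2 Assumptions on the truth

The data follow (1) with parameters $(B_0,\Sigma_0)$ and realized factors $\Omega_0$. The number $K$ is fixed and $n\to\infty$. Let $T_j$ be the true pattern of row $j$, let $J_T=\{j:T_j=T\}$, and let $N_T=|J_T|$. The family $\mathcal T$ of nonempty patterns that occur does not depend on $n$. Column $k$ has support $\mathcal S_k$ of size $s_k$. We write $\mathcal S=\bigcup_k\mathcal S_k$, so $s=|\mathcal S|$. For a constant $C_0$ we assume:

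**(A1)** $n\log n=o(s)$, $\ G\log G=o(ns)$ and $\log G=o(n^{1/4})$.

**(A2)** The $\sigma_{0j}$ and the absolute values of the nonzero loadings lie in $[1/C_0,C_0]$. Each $N_T$, including $N_\emptyset$, is either zero or at least $s/C_0$. The supports $\mathcal S_k$ are nonempty and distinct.

**(A3)** For $T\in\mathcal T$, unit vectors $u\in\mathbb R^T$ and $\delta\ge n^{-1/4}$, at most $C_0\delta N_T$ rows of $J_T$ satisfy $|u^Tb_{0j,T}|\le\delta$.

Assumption (A1) allows $s/G\to0$ and allows $s$ to grow faster than any power of $n$. Distinct supports are needed for identification, since two columns with the same support can be rotated without changing $\Gamma$.

Assumption (A3) excludes near-proportionality among the nonzero loadings. It holds with probability tending to one if the loadings in each $J_T$ are sampled from a bounded density on a bounded set. Together with (A2), it implies $\sum_{j\in J_T}b_{0j,T}b_{0j,T}^T\succeq csI$ and $B_0^TB_0\succeq csI$.

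We treat $K$ as known. Under (A1)–(A3), the first $K$ eigenvalues of $YY^T/n$ have order $s$, and any fixed number of the following ones have order $G/n=o(s)$. The eigenvalue ratio estimator of Ahn and Horenstein (2013) is therefore consistent, and it can be plugged in without changing any result.

**Notation.** We say that $B$ *converges to* $B^*$ if, for every $\delta>0$,

$$\Pi\Big(\min_D\|BD-B^*\|_{\max}>\delta\ \Big|\ Y\Big)\to0\quad\text{in probability},$$

where $D$ ranges over signed permutation matrices. Contraction rates refer to the same distance. In statements about individual loadings, each draw is first aligned with $B_0$ by a signed permutation.

## 3 The factor absorption phenomenon

### 3.1 A two-factor example

Let half of the variables have loadings $(1,0)$. Let the other half have two independent loadings, each uniform on $[1/2,3/2]$. The first factor is general and the second is a group factor. For every $c$,

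$$B_{0,\cdot1}\,\omega_1+B_{0,\cdot2}\,\omega_2=(B_{0,\cdot1}-cB_{0,\cdot2})\,\omega_1+B_{0,\cdot2}\,(\omega_2+c\,\omega_1).$$

Both sides have the same zeros. The factors on the right are correlated, which costs order $n$ in the log prior of $\Omega$. Shortening the first column gains order $s$ in the log prior of $B$. When $s\gg n$, the group factor therefore absorbs part of the general factor.

Theorem 4.1 shows that, under (GD), $B$ converges to

$$\Big(B_{0,\cdot1}-cB_{0,\cdot2},\ \sqrt{1+c^2}\,B_{0,\cdot2}\Big),\qquad c=12/13.$$

The true average covariance between the two halves tends to $1$. Its posterior distribution concentrates at $1/13$.

### 3.2 Symmetries of the feature allocation

Write $k\prec l$ if $\mathcal S_k\subsetneq\mathcal S_l$, and define

$$\mathcal G=\{M\in GL(K):\ M_{kl}=0\text{ unless }\mathcal S_k\subseteq\mathcal S_l\}.$$

This is a group, of the kind that appears in the lattice models of Andersson and Perlman (1993). Since the supports are distinct, its elements are triangular in a suitable order. Let $\mathcal G_+$ be the subgroup with positive diagonal. For $M\in\mathcal G$ and $T\in\mathcal T$, the rows of $M$ indexed by $T$ vanish outside $T$.

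The map $(B,\Omega)\mapsto(BM^{-1},M\Omega)$ preserves $B\Omega$ and the zeros of $\Gamma_0$. Magnitude inflation is a drift along the diagonal part of $\mathcal G$, and absorption is a drift along the rest.

## 4 Posterior dependence on the slab prior

Let $R_{\cdot k}$ be the residual of $B_{0,\cdot k}$ after orthogonal projection on the columns $B_{0,\cdot l}$ with $l\prec k$. Then $B_0=RH$ for a unique $H\in\mathcal G$ with unit diagonal.

**Theorem 4.1.** *Assume (A1)–(A3). Then $B$ converges to $B^{N}$ under (N) and to $B^{GD}$ under (GD), where*

$$B^{N}_{\cdot k}=\tau\sqrt{s_k}\,\frac{R_{\cdot k}}{\|R_{\cdot k}\|},\qquad B^{GD}_{\cdot k}=\|H_{k\cdot}\|\,R_{\cdot k}.$$

Under (N), the limiting column norms carry no information about the size of the true loadings. The direction consistency that Ma and Liu observed in simulations holds without nesting, but it fails in general.

**Corollary 4.2.** *Assume (A1)–(A3). Under (GD), $B$ converges to $B_0$ if and only if $B_{0,\cdot k}^TB_{0,\cdot l}=o(s)$ whenever $k\prec l$.*

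*If one of these inner products has absolute value at least $cs$, with $c>0$, there is $c'>0$ with the following property. With posterior probability tending to one, at least $c's^2$ off-diagonal entries of $BB^T+\Sigma$ are wrong by at least $c'$.*

The dense lower triangular model of Ghosh and Dunson (2009) has the same defect.

**Theorem 4.3.** *Use the slab and factor distribution of (GD), but fix $\gamma_{jk}=1\{j\ge k\}$. Suppose that the rows $j\ge K$ of $B_0$ have no zeros and satisfy (A1)–(A3), apart from distinctness of the supports. Suppose also that the other rows and their variances are fixed. Then the cosine between any two columns of $B$, restricted to the rows $j\ge K$, tends to zero in posterior probability. The posterior is therefore inconsistent unless the columns of $B_0$ have this property too.*

## 5 Model modifications and posterior normality

### 5.1 An oracle estimator

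For a $K\times n$ matrix $F$ with independent rows $f_k$, let $\hat f_k$ be the residual of $f_k$ after projection on $\{f_l:k\prec l\}$, scaled to unit length. Then $F=M\hat F$ with $M\in\mathcal G_+$, and $\hat F$ is constant on the $\mathcal G_+$-orbit of $F$.

Let $F_0=\Omega_0/\sqrt n$. Define $\hat B$ by regressing row $j$ of $Y/\sqrt n$ on $\{\hat f_{0k}:k\in T_j\}$ and setting the other entries of that row to zero.

Let $\mathbb G$ be the centered Gaussian matrix that vanishes outside $\Gamma_0$, has independent columns, and satisfies

$$\mathrm{Cov}(\mathbb G_{jk},\mathbb G_{j'k})=\sigma_{0j}^2\,1\{j=j'\}+\tfrac12\beta_{0jk}\beta_{0j'k}+\sum_{l\prec k}\beta_{0jl}\beta_{0j'l},\qquad j,j'\in\mathcal S_k.\tag{3}$$

On any set of rows of bounded size, $\sqrt n(\hat B-B_0)$ is asymptotically distributed as $\mathbb G$ (Appendix A.7).

The covariance (3) is the efficient one. Suppose that $\Gamma_0$ is revealed and that the $M\omega_i$ are observed for an unknown $M\in\mathcal G_+$. For a fixed set of rows, this more informative experiment is a regular parametric model, and $\hat B$ is its maximum likelihood estimator.

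**Definition 5.1.** A posterior has the *oracle property* if, for every deterministic sequence of row sets $J$ of bounded size,

$$d_{TV}\Big(\Pi(B_J\in\cdot\mid Y),\ \mathrm{Law}\big(\hat B_J+n^{-1/2}\mathbb G_J\mid\hat B\big)\Big)\to0\quad\text{in probability}.$$

Under this property, a zero loading has posterior probability tending to one of being exactly zero. Equal-tailed credible intervals for nonzero loadings have asymptotically nominal coverage and efficient length.

### 5.2 The two existing remedies

**Theorem 5.1.** *Assume (A1)–(A3), and suppose that no support is contained in another. Under (GD), $B$ contracts to $B_0$ at rate $\sqrt{\log G/n}$, and the posterior has the oracle property.*

**Theorem 5.2.** *Assume (A1)–(A3). Under (O), $B$ contracts to $B_0$ at rate $\sqrt{\log G/n}$. If $T_j=\{k\}$, the equal-tailed credible interval for $\beta_{jk}$ of level $2\Phi(z)-1$ has coverage*

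$$2\Phi\Bigg(\frac{z\,\sigma_{0j}}{\sqrt{\sigma_{0j}^2+\beta_{0jk}^2/2}}\Bigg)-1+o(1).$$

The first statement justifies Ma and Liu's proposal without conditioning on $\Gamma$ or $\Sigma$. The second shows that it ignores the sampling variation of $\Omega_0\Omega_0^T$. When $\beta_{0jk}=\sigma_{0j}$, a 90% interval has limiting coverage of about 82%. Chattopadhyay et al. (2024) find a similar deficit in their spectral approximation.

### 5.3 The equivariant model

The slab in (2) has the form of Zellner's (1986) prior, with $\Psi$ in place of the Gram matrix. If $\Psi$ is unrestricted, the family of slabs is closed under $\mathcal G$, whatever the unknown $\Gamma_0$ may be. As in parameter expansion (Liu and Wu, 1999), a movement along $\mathcal G$ can then be offset by $\Psi$, so the factor distribution alone governs it.

The choice $\theta_k=G^{-3}$ removes false inclusions, which would break this symmetry. The restriction on $\Omega\Omega^T/n$ excludes distant oblique bases. For each $(B,\Sigma)$, it changes the law of $Y$ by only $O(e^{-c\sqrt n})$ in total variation.

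**Theorem 5.3.** *Assume (A1)–(A3), with any nesting of the supports. Under (E):*

1. *the posterior probability that $\Gamma$ equals $\Gamma_0$ up to a permutation of columns tends to one in probability;*
2. *$B$ contracts to $B_0$ at rate $\sqrt{\log G/n}$;*
3. *the posterior has the oracle property.*

## 6 Discussion

When $s\gg n$, the data determine the spans of the factors in each true pattern very precisely. They leave the position along $\mathcal G$ to the priors. The Ghosh–Dunson prior is neutral along the diagonal part of this group, which suffices when no supports are nested. Orthonormal factors remove the movement along $\mathcal G$, together with the uncertainty it represents. The equivariant model keeps that uncertainty and gives it the correct distribution.

Our results use a point-mass spike, a Gaussian slab, and nonzero loadings bounded away from zero. They do not cover $s\asymp n$, an overfitted $K$, or rare patterns. Assumption (A3) excludes exact ties such as the overlapping blocks of ones in Ma and Liu's simulation. For nested but orthogonal columns, we prove consistency of (GD) and make no claim about coverage. We have not studied the mixing of samplers for (E).

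## References

- Ahn, S. C. and Horenstein, A. R. (2013). Eigenvalue ratio test for the number of factors. *Econometrica* 81.
- Andersson, S. A. and Perlman, M. D. (1993). Lattice models for conditional independence in a multivariate normal distribution. *Ann. Statist.* 21.
- Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Ann. Math. Statist.* 37.
- Chattopadhyay, S., Zhang, A. R. and Dunson, D. B. (2024). Blessing of dimension in Bayesian inference on covariance matrices. arXiv:2404.03805.
- Cui, C. and Xu, G. (2026). Marginal maximum likelihood estimation and asymptotic theory for latent variable models in high dimensions. arXiv:2609.16653.
- Ghosh, J. and Dunson, D. B. (2009). Default prior distributions and efficient posterior computation in Bayesian factor analysis. *J. Comput. Graph. Statist.* 18.
- Kim, S. and Lee, J. (2026). Bayesian estimation of the eigenstructure in high-dimensional approximate factor models. arXiv:2606.24652.
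- Liu, J. S. and Wu, Y. N. (1999). Parameter expansion for data augmentation. *J. Amer. Statist. Assoc.* 94.
- Ma, Y. and Liu, J. S. (2020). On posterior consistency of Bayesian factor models in high dimensions. arXiv:2006.01055.
- Mauri, L. and Dunson, D. B. (2026). Overfitted high-dimensional matrix factorizations via adaptive spectral shrinkage. arXiv:2606.19540.
- Ohn, I., Lin, L. and Kim, Y. (2023). A Bayesian sparse factor model with adaptive posterior concentration. arXiv:2305.18488.
- Pati, D., Bhattacharya, A., Pillai, N. S. and Dunson, D. B. (2014). Posterior contraction in sparse Bayesian factor models for massive covariance matrices. *Ann. Statist.* 42.
- Ročková, V. and George, E. I. (2016). Fast Bayesian factor analysis via automatic rotations to sparsity. *J. Amer. Statist. Assoc.* 111.
- Spielman, D. A., Wang, H. and Wright, J. (2012). Exact recovery of sparsely-used dictionaries. *COLT*.
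- Xie, F., Xu, Y., Priebe, C. E. and Cape, J. (2018). Bayesian estimation of sparse spiked covariance matrices in high dimensions. arXiv:1808.07433.
- Zellner, A. (1986). On assessing prior distributions and Bayesian regression analysis with $g$-prior distributions. In *Bayesian Inference and Decision Techniques*.

# Appendix

## A Mathematical Proofs

### A.1 Preliminaries

Put $\ell=\log G$. The constants $c,C>0$ may change from line to line. The projection on a subspace $E$ is $\mathcal P_E$, and $\mathcal P_E^\perp=I-\mathcal P_E$.

Let $F=\Omega/\sqrt n$ have rows $f_k$. Put $E_S=\mathrm{span}\{f_k:k\in S\}$, and let $\mathcal V$ be the row space of $F$. Define $E_S^0$ and $\mathcal V_0$ likewise from $F_0$. Row $j$ of $Y/\sqrt n$ is

$$x_j=\mu_j+e_j,\qquad \mu_j=F_0^Tb_{0j},\qquad e_j=\sigma_{0j}z_j/\sqrt n,\qquad z_j\sim\mathcal N_n(0,I).$$

After integrating out $\sigma_j^2$, the likelihood of the signal $\mu=F^Tb_j$ is proportional to $h(x_j-\mu)$, where

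$$h(x)=(\kappa/n+\|x\|^2)^{-m/2},\qquad m=n+\eta.$$

Given $\xi=(F,\Psi,\theta)$, the rows are independent. Pattern $S$ has probability $w_S=\prod_{k\in S}\theta_k\prod_{k\notin S}(1-\theta_k)$. Given $S$, the signal is $\mathcal N(0,\Lambda_S)$ with $\Lambda_S=F_S^T(\Psi_{SS})^{-1}F_S$. The posterior of $\xi$ is thus its prior reweighted by $e^{\mathcal L(\xi)}$, where

$$\mathcal L(\xi)=\sum_{j=1}^G\log\sum_Sw_SL_j(S),\qquad L_j(S)=\frac{\mathbb E_{\mu\sim\mathcal N(0,\Lambda_S)}\,h(x_j-\mu)}{h(e_j)}.$$

Let $\Lambda=F^T\Psi^{-1}F$, and let $t$ be its $K$-th eigenvalue. On $E_S$, the signal has density

$$\phi_S(\mu)=(2\pi)^{-|S|/2}|\Lambda_S|^{-1/2}\exp(-\mu^T\Lambda^+\mu/2).$$

Here $\Lambda^+$ is the pseudoinverse and $|\Lambda_S|$ is the product of the nonzero eigenvalues of $\Lambda_S$. Each of these eigenvalues is at least $t$, and $\Lambda_S\preceq\Lambda$.

Choose a unit vector $v\in\mathcal V_0$ orthogonal to the first $K-1$ eigenvectors of $\Lambda$. Then $v^T\Lambda v\le t$, and so $(v^T\mu)^2\le t\,\mu^T\Lambda^+\mu$ on $\mathcal V$.

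**Lemma A.1.** *The following hold with probability tending to one.*

- **(D1)** $\max_j\big|\|z_j\|^2/n-1\big|=o(1)$ *and* $\max_j\|\mathcal P_{\mathcal V_0}z_j\|^2\le3\ell$.
- **(D2)** *For $I=\mathcal S$ or $I=\{1,\dots,G\}$, and all nonempty $J\subseteq I$,*
$$\Big\|\sum_{j\in J}z_jz_j^T\Big\|\lesssim n+|J|\log(e|I|/|J|).$$
- **(D3)** *For $T\in\mathcal T$,*
$$\Big\|\sum_{j\in J_T}z_jz_j^T-N_TI\Big\|=o(s),\qquad \Big\|\sum_{j\in J_T}b_{0j}z_j^T/\sigma_{0j}\Big\|\lesssim\sqrt{ns}.$$
- **(D4)** *Put $Q_j(E)=h(\mathcal P_E^\perp x_j)/h(x_j)$. For all $u\in[0,1]$ and all subspaces $E\subset\mathbb R^n$ of dimension $1\le q\le K$,*
$$\sum_{j\in J_\emptyset}\log\{1+uQ_j(E)\}\lesssim n\log n+uG\ell^{q/2}.$$

*Proof.* The first three statements follow from chi-square tails, Gaussian singular value bounds and union bounds.

For (D4), fix $E$ and $u$. For a null row, $\beta=\|\mathcal P_Ex_j\|^2/\|x_j\|^2$ has density at most $Cn^{q/2}\beta^{q/2-1}(1-\beta)^{(n-q)/2-1}$, and $Q_j\le(1-\beta)^{-m/2}$. For a large constant $C'$, integration gives

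$$\mathbb E[Q_j;\ \beta\le C'\ell/n]\lesssim\ell^{q/2},\qquad \mathbb E[Q_j^{1/2};\ \beta>C'\ell/n]\le1/G.$$

Hence $\mathbb E\prod_{j\in J_\emptyset}(1+uQ_j)^{1/2}\le\exp(CuG\ell^{q/2}+1)$.

Apply Markov's inequality and a union bound over dyadic $u\in[1/G,1]$ and an $n^{-2}$-net of subspaces, which has at most $e^{Cn\log n}$ points. Under (D1), moving $E$ by $n^{-2}$ changes $Q_j$ by a bounded factor. Monotonicity in $u$ completes the proof. ∎

Fix $C_1$, and require also that $\|F_0F_0^T-I\|\le C_1/\sqrt n$ and that $\|\mathcal P_{\mathcal V_0}z_j\|\le C_1$ for the boundedly many rows under study. These events have probability arbitrarily close to one when $C_1$ is large. It therefore suffices to prove the posterior statements along an arbitrary sequence of data sets satisfying them and (D1)–(D4). We fix such a sequence. Note that $\sum_j(v^T\mu_j)^2=\|B_0F_0v\|^2\ge cs$.

Write $D_j(S)=\mathrm{dist}(\mu_j,E_S)$ and $\zeta_j=\|\mathcal P_{\mathcal V+\mathcal V_0}z_j\|$.

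**Lemma A.2.** *For every $\xi$ there are $g_j\ge1+\zeta_j^2$ such that, uniformly in $\xi$,*

$$\sum_{j\le G}g_j\lesssim G,\qquad\sum_{j\in\mathcal S}g_j\lesssim s,\qquad\sum_{j\in J}g_j=o(s)\ \text{ if }J\subseteq\mathcal S\text{ and }|J|=o(s),\tag{4}$$

$$L_j(S)\le3\exp\{g_j-c\min(n,1/t)(v^T\mu_j)^2\}.\tag{5}$$

*If $t\ge1/n$, then also*

$$L_j(S)\le e^{g_j}\Big[e^{-cn}+Cn^{-|S|/2}|\Lambda_S|^{-1/2}\exp\{-cnD_j(S)^2-c(v^T\mu_j)^2/t\}\Big].\tag{6}$$

*Proof.* For $\mu\in\mathcal V$,

$$\|x_j-\mu\|^2\ge\|e_j\|^2+\tfrac12\|\mu-\mu_j\|^2-2\sigma_{0j}^2\zeta_j^2/n.$$

If $\zeta_j^2\le n/8$, this gives

$$h(x_j-\mu)/h(e_j)\le\exp\{g_j-cn\min(\|\mu-\mu_j\|^2,1)\}\tag{7}$$

with $g_j=C(1+\zeta_j^2)$. Otherwise (7) holds with $g_j=Cn\log n$, because $h\le(n/\kappa)^{m/2}$.

We have $\sum_{j\in J}\zeta_j^2\le2K\|\sum_{j\in J}z_jz_j^T\|$. By (D2), only $O(1)$ rows have $\zeta_j^2>n/8$. Then (D2) and $n\log n=o(s)$ give (4).

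For (5), note that $|v^T\mu|\le|v^T\mu_j|/2$ except with probability $2\exp\{-(v^T\mu_j)^2/(8t)\}$, and apply (7). For (6), the region $\|\mu-\mu_j\|>1$ contributes the first term. Elsewhere, since $n\ge1/t$,

$$cn\|\mu-\mu_j\|^2+\tfrac12\mu^T\Lambda^+\mu\ \ge\ \tfrac12cn\|\mu-\mu_j\|^2+c'(v^T\mu_j)^2/t.$$

Integrating over $E_S$ gives the second term. ∎

### A.2 The posterior selects a sparsest basis

In (N), (GD) and (O), put $\varrho=s/G$ and $A=\Psi^{-1/2}F$, so that $\Lambda_S=A_S^TA_S$. In (E), put $\varrho=G^{-3}$ and $A=F$. Define

$$\lambda=\log(\sqrt n/\varrho),\qquad\bar w_S=w_S/\varrho^{|S|},\qquad\vartheta=\max_k\theta_k/\varrho.$$

The number $\lambda$ is the cost of one nonzero loading, and $\frac12\log n\le\lambda\lesssim\ell$. Let $|\Gamma_0|$ be the number of nonzero true loadings, and put

$$d(S,T)=\max\{\mathrm{dist}(F_0^Tu,E_S):\ u\in\mathbb R^T,\ \|u\|=1\}.$$

Call a sequence $\xi=\xi_n$ *tame* if, after relabeling its columns, the following hold for large $n$:

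- the singular values of $A$ lie in $[c,C]$, $\ t\ge c$ and $\vartheta\le C$;
- $\|\Lambda_T\|\le C$ and $\bar w_T\ge c$ for $T\in\mathcal T$, and $w_\emptyset\ge c$ if $N_\emptyset>0$;
- $d:=\max_{T\in\mathcal T}d(T,T)\le Cn^{-1/2}$.

Along a tame sequence, $E_T$ and $E_T^0$ have equal dimensions and are within $O(d)$ of each other. Row $k$ of $A$ is therefore within $O(d)$ of $E_T^0$ for every $T\ni k$. If $\mathcal S_k\not\subseteq\mathcal S_l$, some such $T$ omits $l$. Hence

$$A=MF_0+O(d),\qquad M\in\mathcal G,\qquad\|M\|+\|M^{-1}\|\le C.\tag{8}$$

**Lemma A.3.** *Every sequence with $\mathcal L(\xi)+|\Gamma_0|\lambda\ge-Cs$ is tame.*

*Proof.* **Step 1: a first bound on $t$.** By (4) and (5), $\mathcal L\le CG-cs\min(n,1/t)$. Since $\mathcal L\ge-Cs\ell$, assumption (A1) gives $1/t\lesssim G/s+\ell=o(n/\ell)$. Choose $a=a_n\to0$ with $\ell/(nt)\le a^4$.

**Step 2: null rows.** For $j\in J_\emptyset$ we have $L_j(\emptyset)=1$. Bounding $\phi_S$ by its maximum gives $L_j(S)\le C(nt)^{-|S|/2}Q_j(E_S)$ for $S\ne\emptyset$. Also,

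$$\sum_Sw_SL_j(S)\le\max(w_\emptyset,a)\prod_{S\ne\emptyset}\{1+w_SL_j(S)/a\}.$$

By (D4), the contribution $\mathcal L_\emptyset$ of the null rows satisfies

$$N_\emptyset\log w_\emptyset\le\mathcal L_\emptyset\le N_\emptyset\log\max(w_\emptyset,a)+CaG(1-w_\emptyset)+Cn\log n.\tag{9}$$

If $N_\emptyset>0$, then $N_\emptyset\ge cG$, and so $\mathcal L_\emptyset\le-cG\max_k\theta_k+o(s)$. If $N_\emptyset=0$, or in model (E), we have $\vartheta\le1$. In every case,

$$\mathcal L_\emptyset\le-cs(\vartheta-1)_++o(s).\tag{10}$$

**Step 3: $1/t$ and $\vartheta$ are bounded.** Let $u_{S,T}$ attain $d(S,T)$. It is a leading singular vector, so

$$D_j(S)\ge d(S,T)\,|u_{S,T}^Tb_{0j}|,\qquad j\in J_T.$$

Call $j\in J_T$ *$\delta$-regular* if $|u_{S,T}^Tb_{0j}|>\delta$ for all $S$, and *regular* if this holds with $\delta=n^{-1/4}$. By (A3), only $O(sn^{-1/4})$ rows of $\mathcal S$ are irregular. For $j\in J_T$, put

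$$p_j(S)=e^{|T|\lambda}w_SL_j(S)=\bar w_S\,e^{(|T|-|S|)\lambda}\,n^{|S|/2}L_j(S).$$

If $|S|<|T|$, then $d(S,T)\ge1/2$. A regular row then has $nD_j(S)^2\ge\sqrt n/4\gg\lambda$. Therefore (6) gives, for regular rows and all $S$,

$$p_j(S)\le Ce^{g_j}(1+\vartheta)^K(1+1/t)^{K/2}\exp\{-c(v^T\mu_j)^2/t\}.$$

Irregular rows satisfy the same bound with an extra factor $e^{K\lambda}$. The total logarithm of these factors is $O(sn^{-1/4}\ell)=o(s)$. Summing over rows and using (10),

$$-C\le s^{-1}(\mathcal L+|\Gamma_0|\lambda)\le C+C\log(1+\vartheta)+C\log(1+1/t)-c/t-c\vartheta.$$

Thus $t\ge c$ and $\vartheta\le C$.

**Step 4: each true pattern is matched.** For regular $j\in J_T$, inequality (6) now gives

$$p_j(S)\le e^{g_j}\Big[o(1)+C\,1\{|S|=|T|\}\,\bar w_S|\Lambda_S|^{-1/2}e^{-cnD_j(S)^2}\Big],\tag{11}$$

uniformly in $j$. In particular, $\log\sum_Sp_j(S)\le g_j+C$ for regular rows, and irregular rows contribute at most $o(s)$ in total. By (10), the sum of $\log\sum_Sp_j(S)$ over $\mathcal S$ is at least $-Cs$.

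Choose a constant $\delta_0>0$ such that at least half of each $J_T$ is $\delta_0$-regular. The average of $\log\sum_Sp_j(S)-g_j$ over these rows is then at least $-C$. By (11), some $S=S(T)$ with $|S|=|T|$ satisfies

$$\bar w_S\,|\Lambda_S|^{-1/2}\exp\{-cn\delta_0^2\,d(S,T)^2\}\ge c.$$

Each of the three factors is bounded above, so each is bounded below. Hence $\bar w_{S(T)}\ge c$, $\|\Lambda_{S(T)}\|\le C$ and $d(S(T),T)\lesssim n^{-1/2}$. We also have $\mathcal L_\emptyset\ge-Cs$, so (9) gives $w_\emptyset\ge c$ if $N_\emptyset>0$.

**Step 5: relabeling.** The spaces $E_{S(T)}$ together approximate every row of $F_0$, so the sets $S(T)$ cover $\{1,\dots,K\}$. In the first three models, $t\ge c$ and $\|\Lambda_{S(T)}\|\le C$ now place the singular values of $A$ in $[c,C]$. In (E), this follows from the restriction on $\Omega$.

Thus $A=MF_0+o(1)$ for some $M$ with $M$ and $M^{-1}$ bounded. Take any subsequence on which $S(\cdot)$ is constant and $M$ converges. The rows of the limit form a basis of $\mathbb R^K$, and those indexed by $S(T)$ span $\mathbb R^T$. Intersecting these spans gives

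$$\Big|\bigcap_{T\in\mathcal T'}S(T)\Big|=\Big|\bigcap_{T\in\mathcal T'}T\Big|\qquad\text{for every nonempty }\mathcal T'\subseteq\mathcal T.$$

By inclusion–exclusion, corresponding cells of the two Venn diagrams have equal sizes. A single permutation therefore carries every $S(T)$ to $T$. Since the subsequence was arbitrary, such a permutation exists for all large $n$. ∎

### A.3 Expansion of the marginal likelihood

**Lemma A.4.** *Along any tame sequence,*

$$\mathcal L(\xi)=c_n+\sum_{T:N_T>0}N_T\log w_T+\sum_{j\in\mathcal S}\log\phi_{T_j}\big(\mathcal P_{E_{T_j}}\mu_j\big)-\frac n2\sum_{j\in\mathcal S}\frac{D_j(T_j)^2}{\sigma_{0j}^2}+o(s),\tag{12}$$

*where $c_n=\frac12\sum_j|T_j|\log(2\pi e\sigma_{0j}^2/n)$.*

*Proof.* By (9), the null rows, if there are any, contribute $N_\emptyset\log w_\emptyset+o(s)$.

Let $j\in J_T$ with $T\in\mathcal T$, and write $E=E_T$. By (8) and (D1), $\|\mathcal P_Ee_j\|\lesssim\sqrt{\ell/n}$ and $D_j(T)\lesssim n^{-1/2}$. The density $\phi_T$ is bounded, uniformly Lipschitz, and bounded below on bounded sets. Integrating the Student kernel over $E$ gives, uniformly in $j$,

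$$L_j(T)=\frac{h(\mathcal P_E^\perp x_j)}{h(e_j)}\Big(\frac{2\pi\sigma_{0j}^2}n\Big)^{|T|/2}\phi_T(\mathcal P_E\mu_j)\,\{1+o(1)\}.$$

Put

$$\Delta_j=\|\mathcal P_E^\perp x_j\|^2-\|e_j\|^2=D_j(T)^2+2\langle\mathcal P_E^\perp\mu_j,e_j\rangle-\|\mathcal P_Ee_j\|^2.$$

Then $\Delta_j=o(1)$ uniformly, and $n|\Delta_j|\lesssim g_j$. The logarithm of the ratio of $h$'s is therefore $-n\Delta_j/(2\sigma_{0j}^2)+o(g_j)$. By (D3),

$$\sum_{j\in J_T}\frac{n\langle\mathcal P_E^\perp\mu_j,e_j\rangle}{\sigma_{0j}^2}=O(\sqrt n\,d\sqrt{ns})=o(s),\qquad\sum_{j\in J_T}\frac{n\|\mathcal P_Ee_j\|^2}{\sigma_{0j}^2}=|T|N_T+o(s).$$

With (4), this gives (12) if only the term $S=T_j$ is kept in each row.

It remains to bound the other patterns. We have $p_j(T)\ge ce^{-Cg_j}$. If $S\ne T$ and $|S|=|T|$, then $d(S,T)\ge c$, because $A$ is well conditioned. For regular rows, (11) therefore shows that the other patterns add at most $\log(1+\delta_ne^{Cg_j})$, for some $\delta_n\to0$.

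This is $o(1)$ when $g_j\le\log(1/\delta_n)/(2C)$. There are $o(s)$ remaining regular rows, and each adds $O(g_j)$. Each irregular row adds $O(g_j+\lambda)$. By (4), the total is $o(s)$. ∎

### A.4 Concentration of the factors

Put $W^*=H^{-1}\mathrm{diag}(\sqrt{s_k}/\|R_{\cdot k}\|)$. Both $W^*$ and its inverse are bounded, since all eigenvalues of $B_0^TB_0$ have order $s$.

**Lemma A.5.** *There are sets $\mathcal M_n$ with posterior probability tending to one such that every sequence $\xi_n\in\mathcal M_n$ is tame and, after a signed permutation, satisfies the following.*

1. *In (N) and (GD), $d=o(n^{-1/2})$ and (8) holds with $M^{-1}=W^*+o(1)$.*
2. *In (E), $d=o(n^{-1/2})$, (8) holds with $M=I+o(1)$, and $\Psi$ is bounded.*
3. *In (O), $F=F_0+O(n^{-1/2})$ and $\|\mathcal P_{\mathcal V}-\mathcal P_{\mathcal V_0}\|=o(n^{-1/2})$.*

*Proof.* Let $\mathcal L^*$ be the supremum of $\mathcal L$ over the parameter space. It is finite by (5). To bound it below, order the true columns by decreasing $s_k$ and take:

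- $F=F_0$, or $F=(F_0F_0^T)^{-1/2}F_0$ in (O);
- $\Psi$ a fixed admissible multiple of $I$;
- $\theta_k=s_k/G$, or $\theta_k=G^{-3}$ in (E).

This sequence is tame by (A2), and (12) gives $\mathcal L^*+|\Gamma_0|\lambda\ge-Cs$.

Take $\xi^*$ with $\mathcal L(\xi^*)\ge\mathcal L^*-1$. It is tame by Lemma A.3. In (E), $t\ge c$ implies that $\Psi$ is bounded. The right side of (12) changes by $o(s)$ if $A$ moves by at most $1/n$, $\theta$ moves by at most $\varrho/n$ and, in (E), $\Psi$ moves by at most $1/n$.

This neighborhood of $\xi^*$ has prior probability at least $e^{-Cn\log n}$, for the following reasons.

- For $A$, use the Gaussian or Stiefel small-ball bound. In (GD), restrict to $r_k\in[1,2]$. In (E), moving the singular values slightly toward one yields a ball of radius $n^{-2}$ inside the support.
- The density of $\theta$ on the ordered simplex is at least $\alpha^K\theta_K^\alpha\ge G^{-C}$ there.
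- The Wishart probability of the neighborhood of $\Psi$ is at least $n^{-C}$.

Since $n\log n=o(s)$, the normalizing constant is at least $e^{\mathcal L^*-o(s)}$. So $\mathcal M_n=\{\mathcal L\ge\mathcal L^*-\delta_ns\}$ has posterior probability tending to one for some $\delta_n\to0$. Its sequences are tame by Lemma A.3. We compare each with a competitor that has the same $\theta$ and labeling. Note that $\sum_jD_j(T_j)^2\ge csd^2$ by (A3).

*Models (N) and (GD).* Put $W=M^{-1}$ in (8). Triangularity gives $|\Lambda_T|^{1/2}=\prod_{k\in T}|M_{kk}|+o(1)$. Up to a constant and $o(s)$, the sum of $\log\phi_{T_j}$ in (12) is therefore

$$\sum_k\Big\{s_k\log|W_{kk}|-\tfrac12\|B_0W_{\cdot k}\|^2\Big\}.\tag{13}$$

Column $k$ of $B_0W$ involves only $B_{0,\cdot k}$ and the columns $l\prec k$. Hence

$$\|B_0W_{\cdot k}\|^2=W_{kk}^2\|R_{\cdot k}\|^2+\|B_0W_{\cdot k}-W_{kk}R_{\cdot k}\|^2.$$

Thus (13) is maximized over $\mathcal G$ at $W^*$, up to column signs, and a bounded sequence within $o(s)$ of the maximum is within $o(1)$ of a maximizer. The competitor $A=(W^*)^{-1}F_0$ attains the maximum and has $D_j(T_j)=0$ for all $j$. This proves part 1.

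*Model (E).* For $M\in\mathcal G$ and $T\in\mathcal T$, we have $(MF)_T=M_{TT}F_T$ and $(M\Psi M^T)_{TT}=M_{TT}\Psi_{TT}M_{TT}^T$. Consequently,

$$(F,\Psi)\mapsto(MF,\,M\Psi M^T)\quad\text{leaves every }\Lambda_T,\ T\in\mathcal T,\text{ unchanged.}\tag{14}$$

With $M$ from (8), the competitor $(F_0,M^{-1}\Psi M^{-T})$ has the same sum of $\log\phi_{T_j}$ up to $o(s)$, and it has $D_j(T_j)=0$. So $nd^2\to0$. Finally, $M$ is triangular and $MM^T=I+o(1)$, so $M=I+o(1)$ up to signs.

*Model (O).* Applying (8) to $F=A/\tau$ gives a triangular $M$ with $MM^T=I+O(n^{-1/2})$. Hence $F=F_0+O(n^{-1/2})$ up to signs.

Let the competitor $F'$ be the orthonormal polar factor of $F\mathcal P_{\mathcal V_0}$. Then $F\mu_j=F'\mu_j+O(1/n)$. Since $D_j(T)^2=\mathrm{dist}(\mu_j,\mathcal V)^2+\|F_{T^c}\mu_j\|^2$, the distances $D_j'$ of the competitor satisfy

$$D_j(T_j)^2=D_j'(T_j)^2+\mathrm{dist}(\mu_j,\mathcal V)^2+O(n^{-3/2}).$$

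The other terms of (12) agree up to $o(s)$. Thus $n\sum_j\mathrm{dist}(\mu_j,\mathcal V)^2=o(s)$, and $B_0^TB_0\succeq csI$ gives part 3. ∎

### A.5 The rows given the factors

**Lemma A.6.** *Along a tame sequence, the following hold conditionally on $(\xi,Y)$.*

1. *With probability tending to one, $\max_j\|F^Tb_j-\mu_j\|\lesssim\sqrt{\ell/n}$.*
2. *Suppose that $f_k/\|f_k\|=f_{0k}+o(1)$ for every $k$. Then the rows under study have their true patterns with probability tending to one. In (E), this holds for all $G$ rows simultaneously.*
3. *Given the pattern $T=T_j$, the law of $F^Tb_j$ is within $o(1)$ in total variation of $\mathcal N(\mathcal P_{E_T}x_j,\ \sigma_{0j}^2\mathcal P_{E_T}/n)$.*

*Proof.* Put $\bar x_j=\mathcal P_{\mathcal V}x_j$. By (8), both $\|\bar x_j-\mu_j\|$ and $\mathrm{dist}(\bar x_j,E_{T_j})$ are at most

$$\big(\sigma_{0j}\|\mathcal P_{\mathcal V_0}z_j\|+C\big)/\sqrt n.\tag{15}$$

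The likelihood of row $j$ is proportional to $(1+\|\mu-\bar x_j\|^2/\rho_j)^{-m/2}$, where $\rho_j=\kappa/n+\|x_j-\bar x_j\|^2=\sigma_{0j}^2+o(1)$. Its integral against $w_S\phi_S$ is at most

$$Ce^{-|S|\lambda}\{1+\mathrm{dist}(\bar x_j,E_S)^2/\rho_j\}^{-m/2}.$$

For $S=T_j$, the reverse inequality holds with $c$ in place of $C$.

By (15) and (D1), the normalizing constant is at least $e^{-C\ell}$. For large $C'$, the event $\|\mu-\bar x_j\|>C'\sqrt{\ell/n}$ then has probability at most $G^{-2}$. A union bound proves part 1.

For part 2, suppose first that $S\not\supseteq T_j$. By (A2), $\mathrm{dist}(\bar x_j,E_S)\ge c$, so the odds of $S$ against $T_j$ are at most $e^{C\ell-cn}$. If $S\supsetneq T_j$, the odds are at most

$$Ce^{-\lambda}\exp\{m\,\mathrm{dist}(\bar x_j,E_{T_j})^2/(2\rho_j)\}.$$

This is $O(n^{-1/2})$ for the rows under study. In (E), it is at most $G^{-3/2+o(1)}$ for every row, by (15) and (D1), so a union bound applies.

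Part 3 follows by rescaling the Student kernel by $\sqrt n$ and applying Scheffé's lemma. ∎

### A.6 Proofs of the results in Section 4

**Proof of Theorem 4.1.** Since $F^Tb_j=A^T\Psi^{1/2}b_j$, Lemmas A.5 and A.6 give

$$\|B\Psi^{1/2}-B_0W^*\|_{\max}=o(1)\tag{16}$$

with posterior probability tending to one. In (N), this is the assertion.

In (GD), $\mathcal L$ depends on $(F,r)$ only through $A$, whose rows are $a_k=r_kf_k$. Given $(A,\theta,Y)$, the $r_k$ are therefore independent, with densities proportional to $p(r)r^{-n}\exp\{-n\|a_k\|^2/(2r^2)\}$. The density of $n\|f_k\|^2$ at $x$ is proportional to

$$p\big(\|a_k\|\sqrt{n/x}\big)\,x^{(n-3)/2}e^{-x/2}.$$

Here $\|a_k\|\in[c,C]$, and $p$ is bounded, positive and continuous. This law is thus within $o(1)$ of $\chi^2_{n-1}$ in total variation, and

$$\sqrt n\,(\|f_k\|-1)_{k\le K}\Rightarrow\mathcal N(0,I/2).\tag{17}$$

In particular, $r_k=\|a_k\|+o(1)=\|R_{\cdot k}\|\,\|H_{k\cdot}\|/\sqrt{s_k}+o(1)$ in posterior probability. Substituting in (16) gives $B^{GD}$. ∎

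**Proof of Corollary 4.2.** We have $B^{GD}=B_0U$ with $U=H^{-1}\mathrm{diag}(\|H_{k\cdot}\|)$. The nested inner products are all $o(s)$ if and only if $H\to I$. Since $U$ is triangular with positive diagonal, this is equivalent both to $U\to I$ and to $UU^T\to I$. This proves sufficiency.

If a nested inner product has absolute value at least $cs$, then $\|UU^T-I\|\ge c$. The matrix $B_0(UU^T-I)B_0^T$ is then supported on $\mathcal S\times\mathcal S$, has bounded entries, and has Frobenius norm at least $cs$. So at least $c's^2$ of its off-diagonal entries exceed $2c'$ in absolute value. Theorem 4.1 gives the second assertion. Applying it along a subsequence gives necessity. ∎

**Proof of Theorem 4.3.** Apply the preceding arguments to the rows $j\ge K$, with $\theta_k=1$, $\varrho=1$ and $\mathcal G=GL(K)$. Lemmas A.1–A.4 and part 1 of Lemma A.6 do not use distinctness of the supports.

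The first $K-1$ rows add to $\mathcal L$ a term that is always at most $Cn\log n$, and is at least $-Cn$ along tame sequences. The posterior therefore still concentrates on the sets $\mathcal M_n$.

Expression (13) becomes $s\log|\det W|-\frac12\|B_0W\|_F^2$. Its near-maximizers satisfy $(B_0W)^T(B_0W)/s=I+o(1)$. By Lemma A.6, $B\Psi^{1/2}=B_0W+o(1)$ entrywise on these rows. The diagonal matrix $\Psi$ does not affect angles between columns. ∎

### A.7 Proofs of the results in Section 5

Let $\Xi$ be a $K\times K$ matrix with independent entries: $\Xi_{kk}\sim\mathcal N(0,1/2)$, $\ \Xi_{kl}\sim\mathcal N(0,1)$ for $k\prec l$, and zero otherwise. By (3), $\mathbb G$ is distributed as $B_0\Xi$ plus independent $\mathcal N(0,\sigma_{0j}^2)$ noise on the entries of $\Gamma_0$. From now on, $M$ denotes the matrix in the factorization $F=M\hat F$ of Section 5.1.

**The law of $M$ for normal factors.** Left multiplication by $M$ multiplies Lebesgue measure on $K\times n$ matrices by $(\det M)^n$. Left Haar measure on $\mathcal G_+$ has density $\prod_kM_{kk}^{-q_k}$, where $q_k=1+\#\{l:k\prec l\}$. Also, $\hat f_k$ is orthogonal to $\hat f_l$ whenever $k\prec l$. For $F$ with i.i.d. $\mathcal N(0,1/n)$ entries, the density of $M$ given $\hat F$ is therefore proportional to

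$$\prod_kM_{kk}^{\,n-q_k}\exp\Big\{-\frac n2M_{kk}^2-\frac n2\Big\|\sum_{l:\,k\prec l}M_{kl}\hat f_l\Big\|^2\Big\}.\tag{18}$$

Under (18), $\sqrt n(M-I)\Rightarrow\Xi$ whenever $\hat F\hat F^T\to I$.

**The sampling law of $\hat B$.** Write $F_0=M_0\hat F_0$. Given $F_0$, the vectors $\hat b_{j,T_j}$ are independent and Gaussian, with means $(M_0^Tb_{0j})_{T_j}$ and covariances $\sigma_{0j}^2(\hat F_{0,T_j}\hat F_{0,T_j}^T)^{-1}/n$. By (18), $\sqrt n(\hat B-B_0)_J$ is asymptotically distributed as $\mathbb G_J$.

**A sufficient condition.** Suppose that, under the posterior and after alignment,

$$\hat F=\hat F_0+o(n^{-1/2})\quad\text{in probability},\qquad\sqrt n(M-I)\Rightarrow\Xi.\tag{19}$$

Then $F=F_0+O_P(n^{-1/2})$, and part 1 of Lemma A.6 gives the contraction rate.

The rows of $\tilde B=BM$ are the coordinates of the signals in the basis $\hat F$. By parts 2 and 3 of Lemma A.6, and because $\|x_j\|\le C$, the law of $\tilde B_J$ given $(\xi,Y)$ is within $o(1)$ in total variation of $\hat B_J$ plus independent $\mathcal N(0,\sigma_{0j}^2/n)$ noise on $\Gamma_0$.

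Now $B_J=\tilde B_JM^{-1}$. Given $\xi$, the law of $\sqrt n(B-\hat B)_J$ is thus within $o(1)$ of a Gaussian law on $\Gamma_0$ with mean $-B_{0,J}\sqrt n(M-I)$ and independent entries of variances $\sigma_{0j}^2$. Convolution with a nondegenerate Gaussian turns weak convergence into convergence in total variation. Since $\Xi$ and $-\Xi$ have the same law, (19) implies the oracle property.

**Proof of Theorem 5.1.** Without nesting, $\mathcal G$ consists of diagonal matrices, $\hat f_k=f_k/\|f_k\|$ and $M=\mathrm{diag}(\|f_k\|)$. The first part of (19) follows from Lemma A.5 and (8). The second is (17). ∎

**Proof of Theorem 5.2.** The rate follows from part 3 of Lemma A.5 and part 1 of Lemma A.6.

Let $T_j=\{k\}$. Then no $l$ satisfies $k\prec l$, so $\hat f_{0k}=f_{0k}/\|f_{0k}\|$. By Lemma A.6, the conditional posterior of $\beta_{jk}$ is within $o(1)$ of $\mathcal N(f_k^Tx_j,\sigma_{0j}^2/n)$.

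The unit vectors $f_k$ and $\hat f_{0k}$ differ by $O(n^{-1/2})$, and $\mu_j$ is parallel to $\hat f_{0k}$. Hence $(f_k-\hat f_{0k})^T\mu_j=O(1/n)$. The component of $f_k-\hat f_{0k}$ outside $\mathcal V_0$ is $o(n^{-1/2})$, and $\|\mathcal P_{\mathcal V_0}e_j\|=o(1)$. Hence $(f_k-\hat f_{0k})^Te_j=o(n^{-1/2})$.

The posterior of $\beta_{jk}$ is therefore within $o(1)$ of $\mathcal N(\hat\beta_{jk},\sigma_{0j}^2/n)$. By (3), $\sqrt n(\hat\beta_{jk}-\beta_{0jk})$ is asymptotically centered normal with variance $\sigma_{0j}^2+\beta_{0jk}^2/2$. The coverage formula follows. ∎

**Proof of Theorem 5.3.** The first statement follows from part 2 of Lemma A.5 and part 2 of Lemma A.6. The prior is invariant under signed permutations, so we may now condition on $\Gamma=\Gamma_0$.

Put $\hat\Psi=M^{-1}\Psi M^{-T}$. The map $F\mapsto\hat F$ is constant on $\mathcal G_+$-orbits and Lipschitz near $F_0$. By Lemma A.5 and (8), with posterior probability tending to one, $\hat\Psi$ is bounded and $\hat F=\hat F_0+o(n^{-1/2})$ up to signs. This gives the first part of (19), and also $\hat F\hat F^T=I+O(n^{-1/2})$.

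Given $\Gamma=\Gamma_0$, the likelihood depends on $(F,\Psi)$ only through $(\Lambda_T)_{T\in\mathcal T}$. By (14), it depends only on $(\hat F,\hat\Psi)$. The posterior of $M$ given $(\hat F,\hat\Psi)$ therefore equals its conditional prior. Its density is proportional to (18) multiplied by

$$(\det M)^\nu\,\exp\{-\mathrm{tr}(M\hat\Psi M^T)/2\}\ 1\big\{\|M\hat F\hat F^TM^T-I\|\le n^{-1/4}\big\}.$$

The first factor changes the exponents in (18) by a constant. The other two are bounded by one. Uniformly on each set $\|M-I\|\le C/\sqrt n$, their product equals $e^{-\mathrm{tr}\hat\Psi/2}+o(1)$, which is bounded below. Hence $\sqrt n(M-I)\Rightarrow\Xi$.

Changing the signs of the factors conjugates $M$ by a sign matrix, which preserves this limit law. So (19) holds, and the second and third statements follow. ∎
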